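# A short proof of convergence for generalized iteratively reweighted least squares algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression estimates are often computed by repeatedly minimizing a smooth upper approximation of the target functional. Bissantz, Dümbgen, Munk and Stratmann (2009) proved that this iteration converges to the minimizer over any closed convex subset of $\mathbb{R}^d$. Their assumptions are that the target is coercive, that target and approximations are strictly convex and continuously differentiable, and that each approximation touches the target at a base point on which it depends continuously. We give a simpler proof under the same assumptions. It evaluates the approximation at two points placed symmetrically about a limit point of the iteration and adds the two resulting inequalities. The target is never differentiated, and no matching of gradients, first-order optimality criterion or characterization of fixed points is needed.

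**AMS subject classification:** primary 65K05; secondary 90C25, 62J05

**Keywords:** reweighted least squares, majorization-minimization, convex constraints, $L^1$ regression, symmetric second difference

## 1 Introduction

Many regression estimators are minimizers of a convex functional

$$\sum_{i=1}^n \rho(r_i(m)) + \lambda P(m) \tag{1}$$

over a closed convex set $\mathcal{C}\subset\mathbb{R}^d$. Here the $r_i$ are residuals, $\rho$ is a loss function, $P$ is a penalty, and $\mathcal{C}$ expresses constraints such as monotonicity. The generalized iteratively reweighted least squares (GIRLS) algorithm of Bissantz et al. (2009) first replaces (1) with a smooth, strictly convex functional $F_\delta$. It then minimizes $F_\delta$ by means of upper approximations $G_\delta(f,\cdot)$ which touch $F_\delta$ at a base point $f$. The parameter $\delta$ is fixed in their main theorem, so we write $F$ and $G$ for $F_\delta$ and $G_\delta$.

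In this notation the **GIRLS algorithm** reads:

STEP 1: Choose any $m_0\in\mathcal{C}$.

STEP 2: For $k=0,1,2,\dots$ compute

$$m_{k+1} := \operatorname*{argmin}_{m\in\mathcal{C}} G(m_k,m). \tag{2}$$

Iterations of this type go back to Weiszfeld (1937) and are now called majorization-minimization algorithms (Lange, Hunter & Yang 2000). Voß & Eckhardt (1980) treated twice differentiable functionals on polyhedral sets. Bissantz et al. (2009, Theorem 2) proved convergence on arbitrary closed convex sets, for $F$ and $G$ as in Definitions 1 and 2 below. One may also obtain convergence from the abstract theorems of Zangwill (1969) or Meyer (1976); see Chi & Lange (2014) and Lange et al. (2021). The shortest earlier argument that we know is that of Razaviyayn, Hong & Luo (2013, Theorem 1 and Corollary 1).

These proofs all identify a limit point in the same way. They derive a first-order condition for $G$, transfer it to $F$ through an equality of derivatives, and, for convex $F$, convert it back into minimality. Our proof replaces these three steps with one comparison of function values. If a limit point $x$ were not optimal, then $G(x,\cdot)$ could not fall below $G(x,x)$ on the segment from $x$ to the minimizer, while it would rise at least linearly in the opposite direction. So it would have a corner at $x$, which a differentiable function cannot have.

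The individual tools are known. The descent inequality and the passage to a limit point are standard, and we use them as Bissantz et al. (2009) and Razaviyayn et al. (2013) do. Nesterov (2013) and Mairal (2013) test the approximation on the segment towards the minimizer, under Lipschitz conditions on gradients. Combining a symmetric second difference with a lower bound on one side is a classical device of convex analysis; Temlyakov (2012, Lemmas 1.1 and 2.1), for instance, applies it to the target functional and its gradient. Our contribution is to apply this device to the approximation at a limit point, which removes the first-order theory from the proof. We have not seen the theorem proved in this way before.

Section 2 shows the idea for $L^1$-regression. Section 3 contains the theorem, its proof and a comparison with earlier proofs, and it can be read on its own. The examples in Section 4 show that none of the three properties on which the proof turns can simply be omitted.

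## 2 Constrained $L^1$-regression as a motivating example

Let $r_i(m) := Y_i - X_i^\top m$ and $h(z) := (z^2+\delta)^{1/2}$ with $\delta>0$. Reweighted least squares for $L^1$-regression corresponds to

$$F(m) = \sum_{i=1}^n h(r_i(m)), \qquad G(f,m) = F(f) + \sum_{i=1}^n \frac{r_i(m)^2 - r_i(f)^2}{2h(r_i(f))},$$

where $G(f,\cdot)\ge F$ by concavity of the square root. Suppose that $x,y\in\mathcal{C}$ satisfy $\Delta := F(x)-F(y)>0$, and put $u := y-x$. Expanding the squares gives

$$G(x,x+tu) + G(x,x-tu) = 2F(x) + ct^2, \qquad c := \sum_{i=1}^n \frac{(X_i^\top u)^2}{h(r_i(x))}.$$

The convex functional $F$ rises by $\Delta$ from $y$ to $x$, so it rises at least at this rate beyond $x$. Hence $G(x,x-tu)\ge F(x-tu)\ge F(x)+t\Delta$ for $t>0$, and therefore

$$G(x,x+tu) \le F(x) - t\Delta + ct^2 .$$

For small $t$, a rise on one side of $x$ thus forces a decrease on the other, feasible side. In the general case $ct^2$ becomes $o(t)$, which is all that is needed.

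## 3 The GIRLS algorithm

### 3.1 Main theorem and convergence analysis

The following assumptions are those of Bissantz et al. (2009).

**Definition 1.** We call $F:\mathbb{R}^d\to\mathbb{R}$ *regular* if it is strictly convex, continuously differentiable and coercive. The last condition means that $F(m)\to\infty$ as $\|m\|\to\infty$.

**Definition 2.** A *smooth approximation of $F$ from above* is a functional $G:\mathcal{C}\times\mathbb{R}^d\to\mathbb{R}$, continuous in both arguments, such that for every $f\in\mathcal{C}$:

- (i) $G(f,\cdot)$ is strictly convex and continuously differentiable;
- (ii) $G(f,\cdot)\ge F$ on $\mathbb{R}^d$, and $G(f,f)=F(f)$.

Both $F$ and $G(f,\cdot)\ge F$ are continuous, coercive and strictly convex. Each therefore has exactly one minimizer over a nonempty closed convex set $\mathcal{C}$. In particular, (2) is well defined. We write $m^*$ for the minimizer of $F$ over $\mathcal{C}$.

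**Theorem 1.** (Convergence of the GIRLS algorithm; Bissantz et al. 2009, Theorem 2).

*Let $\mathcal{C}\subset\mathbb{R}^d$ be closed and convex, let $F$ be regular, and let $G$ be a smooth approximation of $F$ from above. For every starting point $m_0\in\mathcal{C}$, the sequence (2) converges to $m^*$.*

*Proof.* By (ii) and (2),

$$F(m_{k+1}) \le G(m_k,m_{k+1}) \le G(m_k,v) \quad\text{for all } v\in\mathcal{C}. \tag{3}$$

The choice $v=m_k$ shows that $F(m_k)$ is non-increasing. So $(m_k)$ is bounded, by coercivity, and it suffices to show that each limit point $x$ equals $m^*$. Note that $x\in\mathcal{C}$ and $F(x)=\inf_k F(m_k)$.

Put $u := m^*-x$ and let $0<t\le1$. Taking $v=x+tu\in\mathcal{C}$ in (3) and letting $m_k\to x$ along a subsequence gives

$$G(x,x+tu) \ge F(x). \tag{4}$$

Since $(1+t)x=(x-tu)+tm^*$, property (ii) and convexity of $F$ give

$$G(x,x-tu) \ge F(x-tu) \ge (1+t)F(x) - tF(m^*). \tag{5}$$

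Add (4) and (5). As $G(x,\cdot)$ is differentiable at $x$ with value $F(x)$,

$$t\,\bigl(F(x)-F(m^*)\bigr) \le G(x,x+tu)+G(x,x-tu)-2G(x,x) = o(t) \quad\text{as } t\searrow0. \tag{6}$$

Hence $F(x)\le F(m^*)$, that is, $x=m^*$. $\square$

The point $x-tu$ may lie outside $\mathcal{C}$. This does no harm, because (ii) holds on all of $\mathbb{R}^d$.

**Remark 1.** The proof uses only part of the assumptions. Let $\mathcal{C}$ be closed and convex, let $F:\mathbb{R}^d\to\mathbb{R}$ be convex (hence continuous) and coercive, and let $G$ satisfy (ii). Suppose further that

- $G(\cdot,v)$ is upper semicontinuous on $\mathcal{C}$ for each $v\in\mathcal{C}$ (cf. Beck & Pan 2018);
- $t\mapsto G(f,f+tu)$ is differentiable at $t=0$ for all $f\in\mathcal{C}$ and $u\in\mathbb{R}^d$;
- $(m_k)$ is any sequence in $\mathcal{C}$ with $F(m_{k+1})\le\inf_{v\in\mathcal{C}}G(m_k,v)$ for all $k$.

The same proof, with any minimizer as $m^*$, shows that $(m_k)$ is bounded and that all its limit points minimize $F$ over $\mathcal{C}$. Hence the distance from $m_k$ to the set of minimizers tends to zero. This covers the variant of their Theorem 2 without strict convexity, which Bissantz et al. (2009) mention in their Remark 1.

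### 3.2 Comparison with earlier proofs

In the present setting, the arguments of Bissantz et al. (2009) and Razaviyayn et al. (2013) share with ours the inequality (3) and the limit (4). They continue with three auxiliary facts, in which $\nabla G$ refers to the second argument:

- (a) If $x$ minimizes $G(x,\cdot)$ over $\mathcal{C}$, then $\nabla G(x,x)^\top(v-x)\ge0$ for all $v\in\mathcal{C}$.
- (b) The gradients $\nabla G(x,x)$ and $\nabla F(x)$ are equal.
- (c) If $\nabla F(x)^\top(v-x)\ge0$ for all $v\in\mathcal{C}$, then $x$ minimizes $F$ over $\mathcal{C}$.

Bissantz et al. quote (a) and (c) from convex analysis and deduce (b) from (ii). They use these facts to characterize the fixed points of (2) and to prove strict descent. Razaviyayn et al. dispense with fixed points and strict descent. They impose (b), for directional derivatives, as their assumption (A3), and verify it for smooth functions in a separate proposition. Their conclusion is stationarity, so (c) is still required to reach Theorem 1.

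The route through the theorems of Zangwill and Meyer needs (a)–(c) as well, and in addition continuity or closedness of the update map $m_k\mapsto m_{k+1}$ (Lange et al. 2021, Section 2.1). The convex analysis of Mairal (2013, Proposition 2.2) avoids limit points. However, it requires the gradients of $G(m_k,\cdot)-F$ to have a common Lipschitz constant, which Theorem 1 does not assume.

Facts (a)–(c) are elementary, but each rests on its own limit of difference quotients, for $G(x,\cdot)$, $G(x,\cdot)-F$ and $F$ respectively. The proof above neither quotes nor proves any of them. It uses the definition of convexity in (5) and takes a single such limit in (6). The price is that convexity of $F$ enters directly, so that, unlike the argument of Razaviyayn et al., it says nothing about stationary points of nonconvex functionals.

## 4 Examples

Steps (4), (5) and (6) use, in turn, continuity of $G$ in the base point, convexity of $F$, and differentiability of $G(x,\cdot)$. Convergence to a minimizer can fail if any one of these is omitted. In all three examples $\mathcal{C}=\mathbb{R}$.

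**Example 1.** (no continuity in the base point)

Let $F(m)=m^2/2$ and $G(f,m)=F(f)+f(m-f)+b(f)(m-f)^2/2$, where $b(f)=2f/(f-1)$ for $f>1$ and $b(f)=2$ otherwise. Properties (i) and (ii) hold because $b\ge1$. For $f>1$ the minimizer of $G(f,\cdot)$ is $(f+1)/2$. Starting from $m_0=2$ we obtain $m_k=1+2^{-k}\to1$, whereas $m^*=0$.

**Example 2.** (no convexity of the target)

Let $F(m)=m^2/2+2\cos m$. Since $F''\le3$, the functional $G(f,m)=F(f)+F'(f)(m-f)+3(m-f)^2/2$ has all the properties in Definition 2. The iteration started at $m_0=0$ stays there. But $F''(0)=-1$, so $0$ is not a minimizer.

**Example 3.** (no differentiability of the approximation)

Let $F(m)=m^2/2$ and $G(f,m)=F(m)+|m-f|$. Then

$$G(1,m)-G(1,1)=(m-1)+|m-1|+(m-1)^2/2>0 \quad\text{for } m\ne1,$$

so the iteration started at $m_0=1$ never moves. Inequalities (4) and (5) hold at $x=1$, and $G(1,\cdot)$ has the corner which they force.
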